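\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Memory of Sliding-Window Statistics in Subspace Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long the largest eigenvalue and the leading eigenvector of a sliding-window sample covariance matrix remember their past when there is no change. These statistics drive the Largest-Eigenvalue Shewhart chart and the Subspace-CUSUM procedure. For Gaussian noise in dimension $k$ and a window of length $w$, both decorrelate at a lag of order $w\min\{k,w\}^{-1/3}$. At all much larger lags $\delta<w$, the autocovariance of the eigenvalue is asymptotic to $2(\sqrt k+\sqrt w)^4(w-\delta)/(k\delta^2)$, and the mean squared overlap of the eigenvectors is asymptotic to an explicit rational function of $\delta$. At much smaller lags we find the exact slope of the autocorrelation, which is smaller by a factor of order $w$ than the slope previously used to calibrate the chart. The ratio $k/w$ is unrestricted.
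\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A low-rank signal emerging in a multivariate data stream is commonly detected by running principal component analysis on a sliding window. \citet{XXM} propose two detectors of this kind. Their Largest-Eigenvalue Shewhart chart compares the top eigenvalue $Z_t$ of the window with a threshold. Their Subspace-CUSUM procedure projects the data on the top eigenvector $\hat u_t$. Before a change, the law of either statistic at one time is well understood: the eigenvalue is approximately Tracy--Widom \citep{Joh}, and the eigenvector has a uniform direction. Their dependence across time is much less understood. \citet{XXM} approximate it for the eigenvalue when two windows nearly coincide, and use the approximation to set the threshold.

Here we ask for the whole correlation function. Two windows of length $w$ at lag $\delta$ have $w-\delta$ observations in common. For a moving sum, the correlation is the common fraction $1-\delta/w$. What is it for the largest eigenvalue, and how well are the two eigenvectors aligned? For instance, what is left when half of the window has been replaced? At such lags the dependence vanishes in the Tracy--Widom scaling limit, so no theorem about that limit determines it.

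Our contribution has two parts. The first is a set of explicit answers. Put $N=kw/(\sqrt k+\sqrt w)^2$, where $k$ is the dimension, and $L=N^{1/3}\delta/w$. Let $c_2\approx1.27$ be the standard deviation of the Tracy--Widom law of order one. As $N\to\infty$,
\[
1-\corr(Z_t,Z_{t+\delta})\sim\frac{2L}{c_2^2}\quad(L\to0),\qquad
\corr(Z_t,Z_{t+\delta})\sim\frac{2(1-\delta/w)}{c_2^2L^2}\quad(L\to\infty).
\]
The first formula holds down to $\delta=1$ and the second up to $\delta=w-1$. We also obtain the exact asymptotics of $\E(\hat u_t^\T\hat u_{t+\delta})^2$ as $L\to\infty$, and bounds on the correlation that match up to absolute constants for every $k$, $w$ and $\delta$.

The second part is the method. We first show that replacing observations has almost the same effect as adding Gaussian noise to all of them, with an error that is small even relative to these vanishing correlations. We then use the fact that a classical upper bound on the norm of a noisy matrix is accurate on the Tracy--Widom scale. This accuracy determines the conditional second moments of the leading singular vectors.

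\subsection{Related Work}

The closest work is the local correlation estimate in Lemma B.1 of \citet{XXM}, which goes back to \citet{XX}. We compare it with our results in Remark \ref{rem:slope}. \citet{Kom} treats overlapping windows in fixed dimension with simple population eigenvalues, where first-order perturbation applies. That assumption excludes the identity covariance considered here.

In random matrix theory, the onset of decorrelation at the spectral edge is known in several models. \citet{Cha} treats the top eigenvector under Gaussian noise, and \citet{BLZ}, \citet{Wan} and \citet{ZK} treat resampled entries. \citet{BCE} locate the transition for nested minors of Wigner matrices. Beyond the transition these works give upper bounds on the dependence, whereas we seek its leading term. For complex Gaussian matrices, the edge limit is the Airy$_2$ process, whose covariance decays like the inverse square of time \citep{Wid,AvM}. Those proofs use determinantal formulas, which are not available for real data. \citet{BFP} study the real symmetric matrix diffusion numerically, and \citet{HZ} identify the edge limit of Laguerre diffusions. Such limits concern bounded values of $L$.

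When two samples share a fixed fraction of their observations, exact results are available for quantities that involve many eigenvalues. \citet{DP} find the joint fluctuations of linear spectral statistics. Limiting eigenvector overlaps in the bulk are computed by \citet{BBP} and \citet{AA}, and for intersecting time periods by \citet{RTB}. Bulk formulas can suggest what happens at the edge, but they do not control a single extreme eigenvector. To our knowledge, the leading terms for the top eigenvalue and eigenvector have not been proved before, even for one fixed overlap fraction.

\subsection{Organization}

Section \ref{sec:setup} gives the notation and the facts that we quote. Section \ref{sec:red} reduces overlapping windows to Gaussian perturbations. Section \ref{sec:theo} states the results for long lags, short lags and arbitrary lags, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

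\section{PROBLEM SETUP}\label{sec:setup}

We work under the pre-change measure and scale the noise variance to one, so that $x_1,x_2,\ldots$ are i.i.d.\ $\mathcal N(0,I_k)$. For $t\ge w$ let $X_t=[x_{t-w+1},\ldots,x_t]\in\R^{k\times w}$. Let $Z_t$ be the largest eigenvalue of the un-normalized sample covariance matrix $X_tX_t^\T$, and let $\hat u_t$ be a corresponding unit eigenvector. For an integer lag $1\le\delta<w$ define
\begin{equation}\label{eq:par}
\mu=(\sqrt k+\sqrt w)^2,\quad N=\frac{kw}{\mu},\quad \vartheta=\frac\delta w,\quad r=1-\vartheta,\quad L=N^{1/3}\vartheta .
\end{equation}
The effective dimension $N$ lies between $\min\{k,w\}/4$ and $\min\{k,w\}$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_2=(\E\|Y\|_F^2)^{1/2}$ for a random scalar or matrix $Y$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

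Let $X$ be a $k\times w$ standard Gaussian matrix, and let $Z=\lambda_1\ge\cdots\ge\lambda_k$ be the eigenvalues of $XX^\T$. We use two facts about a single window.

\begin{itemize}
\item[(F1)] For all $k,w$ and $x>0$,
$\Prob(|Z-\mu|\ge x\sqrt\mu\,N^{-1/6})\le Ce^{-cx}$.
For deviations up to $\mu$ this is a weak form of Theorem 2 of \citet{LR}. For larger deviations it follows from the bound $\Prob(\|X\|\ge\sqrt\mu+y)\le e^{-y^2/2}$ \citep{DS}.
\item[(F2)] As $N\to\infty$, with $k/w$ arbitrary, the pair $(\lambda_1-\mu,\lambda_2-\mu)/(\sqrt\mu\,N^{-1/6})$ converges in law to the top two points of the $\beta=1$ Airy point process \citep[Theorem 1.4]{RRV}. These points are almost surely distinct, and the first has the Tracy--Widom law.
\end{itemize}

Put $S=\|X\|=\sqrt Z$. Since $|S-\sqrt\mu|\le|Z-\mu|/\sqrt\mu$, (F1) gives
\begin{equation}\label{eq:mom}
\E(S-\sqrt\mu)^4\le CN^{-2/3},\qquad \Var Z\le C\mu N^{-1/3},\qquad \E Z\le C\mu .
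\end{equation}
Together with (F2), it also gives
\begin{equation}\label{eq:var}
\E Z\sim\mu,\qquad \Var Z\sim c_2^2\,\mu N^{-1/3}\qquad(N\to\infty).
\end{equation}

\section{REDUCTION TO GAUSSIAN PERTURBATION}\label{sec:red}

Call $f$ a \emph{window statistic} if it maps $\R^{k\times w}$ to a Euclidean space, $f(X)$ is square integrable, and $f(XO)=f(X)$ for every orthogonal matrix $O$. Examples are $Z$, $S$ and $V=\hat u\hat u^\T$. With $X'$ an independent copy of $X$, define
\[
\Gamma_f(\delta)=\Cov\big(f(X_t),f(X_{t+\delta})\big),\qquad
\Phi_f(r)=\Cov\big(f(X),f(\sqrt r\,X+\sqrt{1-r}\,X')\big),
\]
where covariances are summed over the coordinates of $f$. Since $\E V=I_k/k$, we have $\Gamma_V(\delta)=\E(\hat u_t^\T\hat u_{t+\delta})^2-1/k$.

For an integer partition $\kappa$, let $|\kappa|$ be its size, and write $(i,j)\in\kappa$ if $1\le j\le\kappa_i$.

\begin{lemma}[Replacement versus noise]\label{lem:comp}
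For each window statistic $f$ there are weights $p_\kappa\ge0$, indexed by the nonempty partitions with at most $w$ rows, such that
\begin{equation}\label{eq:spec}
\Phi_f(r)=\sum_\kappa p_\kappa r^{|\kappa|},\qquad
\Gamma_f(\delta)=\sum_\kappa p_\kappa\theta_\kappa(\delta)
\end{equation}
for all $0\le r\le1$ and $\delta=0,\ldots,w$, where
\[
\theta_\kappa(\delta)=\prod_{(i,j)\in\kappa}\Big(1-\frac{\delta}{w+2j-i-1}\Big)^+ .
\]
The sum $\sum_{|\kappa|=\ell}p_\kappa$ is the squared norm of the Hermite component of $f$ of degree $2\ell$. If $1\le\delta<w$ and $r=1-\vartheta$, then
\begin{gather}
1-2\vartheta|\kappa|\le\theta_\kappa(\delta)\le r,\label{eq:theta}\\
|\Gamma_f(\delta)-\Phi_f(r)|\le Cr\Big(\frac{\Phi_f(e^{-\vartheta/2})}{\delta}+e^{-\delta/6}\,\Phi_f(1)\Big).\label{eq:comp}
\end{gather}
\end{lemma}

The expansion \eqref{eq:spec} is a matrix version of the classical expansion for sums with common terms \citep{Eag}, and it follows from known algebra. Its consequence $\Gamma_f(\delta)\le r\Gamma_f(0)$ is the maximal correlation bound of \citet{DKS}. The part we need most is \eqref{eq:comp}, whose main error term is proportional to another long-lag covariance, so that it stays small in relative terms.

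\section{THEORETICAL ANALYSIS}\label{sec:theo}

\subsection{Long Lags}

We begin with two lemmas. The first concerns a deterministic matrix observed in Gaussian noise.

\begin{lemma}[Leading singular vectors of a noisy matrix]\label{lem:touch}
Let $A\in\R^{k\times w}$, let $\varepsilon>0$, and let $G$ be a standard Gaussian matrix. Let $u,y$ be unit vectors maximizing $u^\T(A+\sqrt\varepsilon G)y$, and stack them into $v\in\R^{k+w}$. For $a,b>0$ with $ab>\|A\|^2$, put
\[
R=\begin{pmatrix}aI_k&-A\\-A^\T&bI_w\end{pmatrix}^{-1},\qquad
h=\E\|A+\sqrt\varepsilon G\|,\qquad \bar h=\frac{a+b}2+\frac\varepsilon2\tr R .
\]
Then $h\le\bar h$ and
\[
\big\|\E[vv^\T]-\varepsilon R^2\big\|_F\le4\|R\|(\bar h-h)+\varepsilon\|R\|^2 .
\]
\end{lemma}

The inequality $h\le\bar h$ comes from the comparison argument of Chevet and Gordon \citep[see][]{DS}. Learning about an optimizer by modifying the problem in a Gaussian comparison is also a familiar idea \citep{TOH}. We apply it where $\bar h-h$ is of Tracy--Widom order.

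Doing so requires a resolvent estimate without logarithmic losses. Put
\begin{equation}\label{eq:U}
\xi_i=\frac{\lambda_i-k-w}{\sqrt{kw}},\qquad \omega_i=\frac{\lambda_i}{kw},\qquad U(\xi)=\sum_{i=1}^k\frac{\omega_i}{\xi-\xi_i}.
\end{equation}
For $\xi\in\mathbb C\setminus[-2,2]$, let $m(\xi)$ be the root of $m^2-\xi m+1=0$ with $|m|<1$.

\begin{lemma}[Resolvent outside the spectrum]\label{lem:local}
Let $1/2\le q<1$, $\xi_0=q+1/q$, $\Delta=\xi_0-2=(1-q)^2/q$ and $\Omega=\{\xi_1\le2+\Delta/2\}$. For all $k,w$ and $j=0,1,2,3$,
\[
\big\|\big(U^{(j)}(\xi_0)-m^{(j)}(\xi_0)\big)\one_\Omega\big\|_2\le\frac{C}{N\Delta^{j+1}} .
\]
\end{lemma}

The proof adapts the loop equation method of \citet{BMP}. To state the main result, define
\begin{equation}\label{eq:Psi}
\Psi(r)=\frac{r\,\big[w(4-3r+r^2)+4\sqrt{kw}+k(1+r)\big]}{kw\,(1-r)^3}.
\end{equation}
The bracket lies between $\mu$ and $4\mu$, so $r/L^3\le\Psi(r)\le4r/L^3$.

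\begin{theorem}[Long lags]\label{thm:long}
As $L\to\infty$, uniformly in $k$, $w$ and $1\le\delta<w$,
\begin{align}
\Cov(Z_t,Z_{t+\delta})&=\frac{2(\sqrt k+\sqrt w)^4\,(w-\delta)}{k\,\delta^2}\,\big(1+o(1)\big),\label{eq:cov}\\
\corr(Z_t,Z_{t+\delta})&=\frac{2r}{c_2^2L^2}\,\big(1+o(1)\big),\label{eq:corr}\\
\E(\hat u_t^\T\hat u_{t+\delta})^2&=\frac1k+\Psi(r)\,\big(1+o(1)\big).\label{eq:ov}
\end{align}
\end{theorem}

The term $1/k$ is the mean squared overlap of two independent directions. If $L\to\infty$ while $\delta/w\to0$, then \eqref{eq:ov} reduces to $2/L^3$ for every aspect ratio. At lags comparable to $w$, the aspect ratio matters. For example, when half of the window has been replaced,
\[
\corr(Z_t,Z_{t+w/2})\sim\frac{4}{c_2^2N^{2/3}},\qquad
\E(\hat u_t^\T\hat u_{t+w/2})^2\sim\frac{12}k+\frac{16}{\sqrt{kw}}+\frac6w .
\]

\subsection{Short Lags}

\begin{theorem}[Short lags]\label{thm:short}
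If $N\to\infty$ and $L\to0$, with $\delta\ge1$ and $k/w$ arbitrary, then
\[
1-\corr(Z_t,Z_{t+\delta})=\frac{2N^{1/3}}{c_2^2}\,\frac\delta w\,\big(1+o(1)\big),\qquad
\E(\hat u_t^\T\hat u_{t+\delta})^2\to1 .
\]
\end{theorem}

\begin{remark}[Subspace-CUSUM]
By Theorems \ref{thm:long} and \ref{thm:short}, the direction monitored by Subspace-CUSUM is nearly constant over $o(wN^{-1/3})$ steps and is lost over much longer spans. This memory does not pass to the statistics $(\hat u_{t+w}^\T x_t)^2$ that the procedure accumulates. The data after time $t$ determine $\hat u_{t+w}$ and all later statistics, and given these data $(\hat u_{t+w}^\T x_t)^2$ is $\chi_1^2$. In the absence of a change, the sequence is therefore exactly i.i.d.
\end{remark}

\subsection{Bounds for All Lags and Dimensions}

\begin{theorem}[Non-asymptotic bounds]\label{thm:all}
For all $k\ge1$ and $1\le\delta<w$,
\[
\corr(Z_t,Z_{t+\delta})\asymp\frac{r}{(1+L)^2},\qquad
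1-\corr(Z_t,Z_{t+\delta})\asymp\min\{1,L\}.
\]
Moreover, $1-\corr(Z_t,Z_{t+\delta})\le2\min\{k,w\}\,\delta/w$.
\end{theorem}

Summing the first estimate shows that the integrated autocorrelation time $1+2\sum_{\delta\ge1}\corr(Z_t,Z_{t+\delta})$ is of order $wN^{-1/3}$. In this sense, $w$ consecutive values of the chart are worth about $\min\{k,w\}^{1/3}$ independent ones.

\begin{remark}[The local slope]\label{rem:slope}
\citet{XXM} use the approximation $\corr(Z_t,Z_{t+\delta})\approx1-\beta_{k,w}\delta/w$, with a coefficient satisfying $\beta_{k,w}\sim2wk^{1/3}/c_2^2$ as $w\to\infty$. For $1\ll k\ll w$, Theorem \ref{thm:short} shows that the true slope is asymptotic to $\beta_{k,w}/w$. The difference comes from a cross term of order $\vartheta$ that is discarded in the proof of their Lemma B.1. In their example $k=10$, $w=200$, one has $\beta_{k,w}\approx490$, while Theorem \ref{thm:all} bounds the slope by $20$. Their average run length formula also treats $Z_t$ as Gaussian, so we do not claim that correcting the slope alone makes that formula exact.
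\end{remark}

\section{CONCLUSION AND DISCUSSIONS}\label{sec:conc}

We have determined the pre-change autocorrelation of the Largest-Eigenvalue Shewhart chart up to constants at every lag, and with exact constants on both sides of the decorrelation scale. We have also found the leading term of the alignment between leading eigenvectors at all long lags. When $L$ is of order one we give no closed form. In that range, \eqref{eq:comp} shows that the correlation is within $O(1/\delta)$ of the corresponding correlation for the stationary Laguerre diffusion studied by \citet{HZ}. The proofs rely on Gaussian data and on the absence of a change. Non-Gaussian noise and windows that contain the change-point remain to be studied.

\appendix

\section*{Appendix A: Proof of Lemma \ref{lem:comp}}

\noindent\emph{Step 1. The expansion.}
It suffices to treat scalar $f$. Let $F_j\in(\R^k\otimes\R^w)^{\otimes j}$ be its symmetric Hermite coefficient tensors, normalized so that $\|F_j\|_F$ is the norm of the component of degree $j$. If two jointly Gaussian standard matrices have cross-covariance $I_k\otimes M$, the covariance of their values under $f$ is
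\[
\sum_{j\ge1}\big\langle F_j,(I_k\otimes M)^{\otimes j}F_j\big\rangle .
\]
For $\Phi_f(r)$ we have $M=\sqrt r\,I_w$. For $\Gamma_f(\delta)$ we may reorder the columns, so $M$ is the projection on the first $n=w-\delta$ coordinates.

Fix the $j$ indices of $F_j$ that belong to $\R^k$. By uniqueness of the Hermite expansion, the resulting tensor $F\in(\R^w)^{\otimes j}$ is invariant under the orthogonal group. It therefore vanishes for odd $j$. For $j=2\ell$, the first fundamental theorem of invariant theory gives $F=\sum_\pi\phi_\pi e_\pi$. Here $\pi$ runs over the pairings of $\{1,\ldots,2\ell\}$, and an entry of $e_\pi$ is one if its indices agree on every pair of $\pi$ and zero otherwise. For the projection $M$,
\[
\langle e_\pi,M^{\otimes2\ell}e_{\pi'}\rangle=n^{\#\{\text{cycles of }\pi\cup\pi'\}}=:\mathcal G_n(\pi,\pi').
\]
This matrix has the known spectral decomposition \citep{CM,ZJ}
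\[
\mathcal G_n=\sum_{|\kappa|=\ell}z_\kappa(n)\Pi_\kappa,\qquad z_\kappa(n)=\prod_{(i,j)\in\kappa}(n+2j-i-1),
\]
where the $\Pi_\kappa$ are mutually orthogonal projections that do not depend on $n$. Hence
\[
\|F\|_F^2=\sum_\kappa z_\kappa(w)\|\Pi_\kappa\phi\|^2,\qquad
\langle F,M^{\otimes2\ell}F\rangle=\sum_\kappa z_\kappa(n)\|\Pi_\kappa\phi\|^2 .
\]
If $\kappa$ has more than $n$ rows, then $z_\kappa(n)=0$ because of the box $(n+1,1)$. Otherwise all its factors are positive. Thus only partitions with at most $w$ rows contribute, and for these $z_\kappa(n)/z_\kappa(w)=\theta_\kappa(\delta)$. Let $p_\kappa$ be the sum of $z_\kappa(w)\|\Pi_\kappa\phi\|^2$ over the fixed indices. This gives \eqref{eq:spec} and the statement on Hermite components.

\medskip\noindent\emph{Step 2. The estimates.}
List the $\ell=|\kappa|$ boxes row by row. The $s$th factor of $\theta_\kappa$ is $\varphi_s=(1-\delta/(w+n_s))^+$ for an integer $n_s$ with $-(s-1)\le n_s\le2(s-1)$. In particular $\varphi_1=r$, so $\theta_\kappa\le r$. If $\ell\le w/2$, then $1-\varphi_s\le2\vartheta$ for all $s$. If $\ell>w/2$, then $2\vartheta\ell\ge1$. In both cases \eqref{eq:theta} follows.

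For $s-1\le w/4$ we have $|n_s|\le w/2$, and so
\[
\max\{\varphi_s,r\}\le e^{-2\vartheta/3},\qquad |\varphi_s-r|\le4\vartheta(s-1)/w .
\]
If $\ell-1\le w/4$, replacing the factors one at a time gives
\[
|\theta_\kappa-r^\ell|\le\frac{2r}{\delta}(\vartheta\ell)^2e^{-2\vartheta(\ell-2)/3}\le\frac{Cr}\delta e^{-\vartheta\ell/2}.
\]
If $\ell-1>w/4$, both $\theta_\kappa$ and $r^\ell$ are at most $re^{-(2\vartheta/3)\lfloor w/4\rfloor}\le Cre^{-\delta/6}$. Summing against $p_\kappa$ proves \eqref{eq:comp}. \qed

\section*{Appendix B: Proof of Lemma \ref{lem:touch}}

The matrix $R$ is positive definite. Let $B$ be symmetric with $\|B\|_F\le1/(2\|R\|)$. Then $R_B=(R^{-1}-B)^{-1}$ is positive definite and $\|R_B\|\le2\|R\|$. With $v=(u,y)$ ranging over pairs of unit vectors, define
\[
h(B)=\E\max_v\Big\{u^\T(A+\sqrt\varepsilon G)y+\tfrac12v^\T Bv\Big\}.
\]
Let $P$ be the matrix $\E[vv^\T]$ of the statement. Evaluating at the maximizer for $B=0$ gives
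\begin{equation}\tag{B.1}\label{B1}
h(B)\ge h+\tfrac12\langle P,B\rangle .
\end{equation}

For an upper bound, let $g$ be standard Gaussian in $\R^{k+w}$. Since $(1-u^\T u')(1-y^\T y')\ge0$,
\[
\E(u^\T Gy-u'^\T Gy')^2=2-2(u^\T u')(y^\T y')\le\|v-v'\|^2=\E(g^\T v-g^\T v')^2 .
\]
The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \citep[Theorem 2.2.3]{AT}. We may therefore replace $u^\T Gy$ by $g^\T v$. For unit $u,y$ we have $u^\T Ay=(a+b)/2-v^\T R^{-1}v/2$. Substituting this and then dropping the constraint on $v$ yields
\begin{equation}\tag{B.2}\label{B2}
h(B)\le\frac{a+b}2+\E\max_{v\in\R^{k+w}}\Big\{\sqrt\varepsilon\,g^\T v-\tfrac12v^\T R_B^{-1}v\Big\}=\frac{a+b}2+\frac\varepsilon2\tr R_B .
\end{equation}
The case $B=0$ is $h\le\bar h$.

Finally, $R_B=R+RBR+RBR_BBR$, and the trace of the last term is at most $2\|R\|^3\|B\|_F^2\le\|R\|/2$. Combining \eqref{B1} and \eqref{B2},
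\[
\tfrac12\langle P-\varepsilon R^2,B\rangle\le\bar h-h+\varepsilon\|R\|/4 .
\]
The maximum of the left side over the admissible $B$ is $\|P-\varepsilon R^2\|_F/(4\|R\|)$. \qed

\section*{Appendix C: Proof of Lemma \ref{lem:local}}

\noindent\emph{Step 1. Integration by parts.}
Let $|\xi|\le3$ and $\eta=\im\xi>0$. Put $z=k+w+\sqrt{kw}\,\xi$ and $H=(z-XX^\T)^{-1}$, and note that $|z|/(kw)\le2/N$. Let
\[
Y=\tr X^\T HX=z\tr H-k=\sqrt{kw}\,U(\xi).
\]
The divergence of the vector field $X\mapsto HX$ is
\[
(w+Y)\tr H+\tr X^\T H^2X=\frac{(Y+w)(Y+k)}z-U'(\xi).
\]
Also $(Y+w)(Y+k)-zY=kw\,(U^2-\xi U+1)$. For bounded smooth $F$ with polynomially bounded gradient, Gaussian integration by parts in $\E[YF]$ therefore gives
\begin{equation}\tag{C.1}\label{C1}
\E\big[(U^2-\xi U+1)F\big]=\frac z{kw}\Big(\E[U'F]-\E\langle HX,\nabla F\rangle\Big),
\end{equation}
where the pairing is bilinear. We have $\nabla U=2zH^2X/\sqrt{kw}$ and $\sum_i\omega_i|\xi-\xi_i|^{-2}=|\im U|/\eta$. Consequently $|U'|\le|\im U|/\eta$, and
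\begin{equation}\tag{C.2}\label{C2}
|\langle HX,\nabla U\rangle|,\ |\langle HX,\nabla\overline U\rangle|
\le\frac{2|z|}{kw}\sum_i\frac{\omega_i}{|\xi-\xi_i|^3}\le\frac{4|\im U|}{N\eta^2}.
\end{equation}

\noindent\emph{Step 2. An estimate off the real axis.}
Write $m=m(\xi)$, $\alpha_1=|U-m|$ and $\alpha_2=|U-1/m|$. Since $\im U\le0$ and $\im(1/m)=\eta/(1-|m|^2)$,
\[
\alpha_2\ge|\im U|+\frac{\eta}{1-|m|^2}.
\]
Using $1-|m|^2\le|m-1/m|$ and $|m-1/m|^2=|\xi^2-4|$, we obtain
\[
\frac{\alpha_1}{\alpha_2}\le1+\frac{|m-1/m|}{\alpha_2}\le1+\frac{|\xi^2-4|}\eta .
\]
Take $F=(\overline U-\overline m)/(U-1/m)$ in \eqref{C1}. The left side is then $\E\alpha_1^2$. The derivatives of $F$ in $\overline U$ and $U$ have moduli $1/\alpha_2$ and $\alpha_1/\alpha_2^2$. By \eqref{C2} and $|\im U|\le\alpha_2$,
\[
\E\alpha_1^2\le\frac{2\,\E\alpha_1}{N\eta}+\frac{8}{(N\eta)^2}\,\E\Big[1+\frac{\alpha_1}{\alpha_2}\Big].
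\]
Hence
\begin{equation}\tag{C.3}\label{C3}
\|U(\xi)-m(\xi)\|_2\le\frac C{N\eta}\Big(1+\frac{|\xi^2-4|}\eta\Big)^{1/2}.
\end{equation}
By conjugation this also holds below the real axis, with $\eta=|\im\xi|$.

\medskip\noindent\emph{Step 3. Passage to $\xi_0$.}
On $\Omega$, the function $\psi(\zeta)=(1-\zeta^2)\,(U-m)(\xi_0+\Delta\zeta/4)$ is analytic near the closed unit disc. At $\zeta=e^{i\phi}$ we have $|1-\zeta^2|=2|\sin\phi|$, $\eta=\Delta|\sin\phi|/4$ and $|\xi^2-4|\le C\Delta$. So \eqref{C3} gives
\[
\|\psi(e^{i\phi})\|_2\le C(N\Delta)^{-1}|\sin\phi|^{-1/2},
\]
which is integrable in $\phi$. By Cauchy's formula and Minkowski's inequality, every Taylor coefficient of $\psi\one_\Omega$ at zero has $L^2$ norm at most $C/(N\Delta)$. The same then holds for the first four coefficients of $\psi\one_\Omega/(1-\zeta^2)$, which is the assertion. \qed

\section*{Appendix D: Proof of Theorem \ref{thm:long}}

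We compute $\Phi_Z$ and $\Phi_V$, and then apply Lemma \ref{lem:comp}. In Steps 1--3, let $1/2\le q<1$, $\varepsilon=1-q$ and $\Lambda=N^{1/3}\varepsilon$, and assume $\Lambda\ge1$.

\medskip\noindent\emph{Step 1. Conditioning on a common part.}
Let $X,G,G'$ be independent standard Gaussian matrices and put $A=\sqrt q\,X$. Then $A+\sqrt\varepsilon G$ and $A+\sqrt\varepsilon G'$ are standard Gaussian with entrywise correlation $q$, and they are independent given $A$. Let $P=\E[vv^\T\mid A]$, with $v$ as in Lemma \ref{lem:touch}, and split $P$ into blocks according to $\R^k\oplus\R^w$.

The gradient of $S$ is $uy^\T$. By the Hermite expansion, $\frac{d}{dq}\Phi_S(q^2)$ is the expected inner product of the gradients at the two matrices. Conditional independence therefore gives
\begin{equation}\tag{D.1}\label{D1}
2q\,\Phi_S'(q^2)=\|P_{12}\|_2^2,\qquad \Phi_V(q^2)+\frac1k=\|P_{11}\|_2^2 .
\end{equation}

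\noindent\emph{Step 2. Approximation of $P$.}
Choose
\[
a=\sqrt k+q\sqrt w,\qquad b=\sqrt w+q\sqrt k .
\]
Both lie in $[\sqrt\mu/2,\sqrt\mu]$, and $a+b=(1+q)\sqrt\mu$. In the notation of Lemma \ref{lem:local}, the eigenvalues of $ab-AA^\T$ are
\[
d_i=ab-q\lambda_i=q\sqrt{kw}\,(\xi_0-\xi_i).
\]
By (F1), $\Prob(\Omega^c)\le Ce^{-c\Lambda^2}$. On $\Omega$ we have $d_1\ge\sqrt{kw}\,\varepsilon^2/2$, so Lemma \ref{lem:touch} applies conditionally on $A$. The singular value decomposition of $A$ splits $R^{-1}$ into $2\times2$ blocks with trace $a+b$ and determinant $d_i$, and $1\times1$ blocks equal to $a$ or $b$. Thus, on $\Omega$,
\begin{equation}\tag{D.2}\label{D2}
\|R\|\le\frac{a+b}{d_1}\le\frac{4}{\sqrt N\,\varepsilon^2}.
\end{equation}

For $j=1,\ldots,4$, put
\[
T_j=\sum_{i=1}^k\frac{q\lambda_i}{d_i^{\,j}}=q^{1-j}(kw)^{1-j/2}\,\frac{(-1)^{j-1}}{(j-1)!}\,U^{(j-1)}(\xi_0),
\]
and let $\bar T_j$ be the last expression with $m$ in place of $U$. From $m(\xi_0)=q$ and $m'=-m^2/(1-m^2)$,
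\[
\bar T_1=q\sqrt{kw},\quad \bar T_2=\frac q{1-q^2},\quad
\bar T_3=\frac{q}{\sqrt{kw}\,(1-q^2)^3},\quad \bar T_4=\frac{q(1+q^2)}{kw\,(1-q^2)^5}.
\]
Since $\Delta\asymp\varepsilon^2$, Lemma \ref{lem:local} gives
\begin{equation}\tag{D.3}\label{D3}
\|(T_j-\bar T_j)\one_\Omega\|_2\le C\Lambda^{-3}\,\bar T_j .
\end{equation}

With $D=(ab-AA^\T)^{-1}$, block inversion gives $R_{11}=bD$, $R_{12}=DA$ and $R_{22}=a(ab-A^\T A)^{-1}$. Hence $\tr R=(k+T_1)/a+(w+T_1)/b$. This equals $\sqrt\mu$ when $T_1$ is replaced by $\bar T_1$, which is the reason for our choice of $a$ and $b$. It follows that
\[
\bar h-\sqrt\mu=\frac\varepsilon2\Big(\frac1a+\frac1b\Big)\sqrt{kw}\,\big(U(\xi_0)-q\big).
\]
By Lemma \ref{lem:local}, $\|(\bar h-\sqrt\mu)\one_\Omega\|_2\le C/(\sqrt N\varepsilon)\le CN^{-1/6}$. Moreover, $h$ is a conditional expectation of the norm of a standard Gaussian matrix, so \eqref{eq:mom} gives $\|h-\sqrt\mu\|_2\le CN^{-1/6}$. We now use Lemma \ref{lem:touch} and \eqref{D2} on $\Omega$, and $\|P\|_F\le2$ on $\Omega^c$, to obtain
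\begin{equation}\tag{D.4}\label{D4}
\|P-\varepsilon R^2\one_\Omega\|_2\le C\big(\Lambda^{-2}+\Lambda^{-3}+e^{-c\Lambda^2}\big)\le C\Lambda^{-2}.
\end{equation}

\noindent\emph{Step 3. The leading terms.}
We have $(R^2)_{12}=(a+b)D^2A$ and $(R^2)_{11}=(b^2+AA^\T)D^2$. Therefore
\begin{align*}
\|(R^2)_{12}\|_F^2&=(a+b)^2\,T_4,\\
\|(R^2)_{11}\|_F^2&=\sum_{i=1}^k\frac{(b^2+q\lambda_i)^2}{d_i^4}
=\frac{k}{a^4}+\frac{T_1}{a^4}+\frac{b}{a^3}T_2+\frac{b^2-a^2}{a^2}T_3+\frac{b(a+b)^2}{a}T_4 .
\end{align*}
The last equality holds for each summand, by substituting $d_i=ab-q\lambda_i$.

Replace $T_j$ by $\bar T_j$ in these expressions. The first four terms of the second one then add up to $(\sqrt w-q\sqrt k)/\big(a\sqrt{kw}\,(1-q^2)^2\big)$. After multiplication by $\varepsilon^2$, the two expressions become
\begin{equation}\tag{D.5}\label{D5}
\frac{q(1+q^2)}{N(1-q^2)^3}
\quad\text{and}\quad
\frac{(w+kq^2)(1+q^2)+4q^2\sqrt{kw}}{kw\,(1-q^2)^3}=\frac1k+\Psi(q^2),
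\end{equation}
and each individual term is $O(\Lambda^{-3})$. By \eqref{D3} and the bound on $\Prob(\Omega^c)$, the quantities $\|\varepsilon(R^2)_{12}\one_\Omega\|_2^2$ and $\|\varepsilon(R^2)_{11}\one_\Omega\|_2^2$ differ from those in \eqref{D5} by $O(\Lambda^{-6})$.

Both blocks thus have norm of order $\Lambda^{-3/2}$, which dominates the error in \eqref{D4}. Write $r=q^2$ and $L=N^{1/3}(1-r)$, so that $\Lambda\le L\le2\Lambda$. From \eqref{D1}, for $1/4\le r<1$ and $L\ge2$,
\begin{equation}\tag{D.6}\label{D6}
\Phi_S'(r)=\frac{1+r}{2N(1-r)^3}\big(1+O(L^{-1/2})\big),\qquad
\Phi_V(r)=\Psi(r)\big(1+O(L^{-1/2})\big).
\end{equation}

\noindent\emph{Step 4. Small $r$.}
Take any sequence of pairs $(k,w)$ with $N\to\infty$. The functions $N\Phi_S'(r)$ and $N\Phi_V(r)/r$ are power series with nonnegative coefficients. By \eqref{D6} they are bounded at $r=1/2$, and hence uniformly bounded on the complex disc $|r|\le1/2$. The functions $(1+r)/(2(1-r)^3)$ and $N\Psi(r)/r$ are also uniformly bounded there.

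The two differences tend to zero on $[1/4,1/2)$. By Vitali's theorem they tend to zero uniformly on $|r|\le1/4$. Both comparison functions are at least $1/2$ on $[0,1/4]$. Therefore \eqref{D6} holds for all $0<r<1$, with relative error $o(1)$ uniformly as $L\to\infty$.

\medskip\noindent\emph{Step 5. From $S$ to $Z$.}
The quantity $L$ increases when $r$ decreases, so we may integrate the first formula over $(0,r)$. This gives $\Phi_S(r)\sim r/(2N(1-r)^2)$. Now $Z=2\sqrt\mu\,S-\mu+(S-\sqrt\mu)^2$, and $f\mapsto\Phi_f(r)^{1/2}$ is a seminorm. By \eqref{eq:spec} and \eqref{eq:mom}, the last term satisfies $\Phi_{(S-\sqrt\mu)^2}(r)\le CrN^{-2/3}$. This is $o(\mu\Phi_S(r))$, because $\mu\ge N\ge L^3$. Hence
\begin{equation}\tag{D.7}\label{D7}
\Phi_Z(r)=\frac{2\mu\,r}{N(1-r)^2}\big(1+o(1)\big).
\end{equation}

\noindent\emph{Step 6. Return to the sliding window.}
Let $r=1-\vartheta$ and $f\in\{Z,V\}$. Since $1-e^{-\vartheta/2}\asymp\vartheta$, the asymptotics above give $r\Phi_f(e^{-\vartheta/2})\le C\Phi_f(r)$ for large $L$. Together with \eqref{eq:mom} and $\Phi_V(1)\le1$, they also give $r\Phi_f(1)\le CL^3\Phi_f(r)$. Finally, $\delta=\vartheta w\ge\vartheta^3N=L^3$. By \eqref{eq:comp},
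\[
\Big|\frac{\Gamma_f(\delta)}{\Phi_f(r)}-1\Big|\le C\big(\delta^{-1}+\delta e^{-\delta/6}\big)\to0 .
\]
For $f=V$ this proves \eqref{eq:ov}. For $f=Z$ it proves \eqref{eq:cov}, by \eqref{D7}. Dividing by the variance in \eqref{eq:var} gives \eqref{eq:corr}. \qed

\section*{Appendix E: Proof of Theorem \ref{thm:short}}

The main point is that the leading singular vectors have little Hermite mass at degrees much larger than $N^{1/3}$. Let $s_1\ge\cdots\ge s_{k+w}$ be the eigenvalues of $\left(\begin{smallmatrix}0&X\\X^\T&0\end{smallmatrix}\right)$. Its top eigenprojection is $\Pi=vv^\T/2$, where $v$ stacks the leading singular vectors $\hat u,y$ of $X$. Put
\[
\gamma=\Big(\sum_{j\ge2}(s_1-s_j)^{-2}\Big)^{-1/2},
\]
with $\gamma=0$ if $s_1=s_2$.

\medskip\noindent\emph{Step 1. The variables $N^{-1/3}\gamma^{-2}$ are tight as $N\to\infty$.}
The terms with $s_j\le s_1/2$ contribute at most $4(k+w)/Z$ to $\gamma^{-2}$, which is bounded in probability. For the other terms $s_j=\sqrt{\lambda_j}$, and
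\[
(s_1-s_j)^{-2}\le\frac{9\lambda_j}{(\lambda_1-\lambda_j)^2}=\frac{9\omega_j}{(\xi_1-\xi_j)^2}.
\]
Take $q=1-\Lambda N^{-1/3}$ in Lemma \ref{lem:local}, with $\Lambda$ fixed. On $\Omega$, these terms add up to at most
\[
9\Big(\frac{\xi_0-\xi_2}{\xi_1-\xi_2}\Big)^2\,|U'(\xi_0)| .
\]
The ratio is tight by (F2), and $N^{-1/3}|U'(\xi_0)|\one_\Omega$ is tight by Lemma \ref{lem:local}. Since $\Prob(\Omega^c)\le Ce^{-c\Lambda^2}$ and $\Lambda$ is arbitrary, the claim follows.

\medskip\noindent\emph{Step 2. The Hermite tail.}
As a function of the gaps $s_1-s_j$, the quantity $\gamma$ has partial derivatives $\gamma^3/(s_1-s_j)^3$, whose sum is at most one. By Weyl's inequality, $\gamma$ is $2$-Lipschitz in $X$. Where $\gamma>0$, first-order perturbation theory gives
\[
\sum_{i,l}\Big\|\frac{\partial\Pi}{\partial X_{il}}\Big\|_F^2\le C\sum_{j\ge2}(s_1-s_j)^{-2}=C\gamma^{-2}.
\]
For $\gamma_0>0$, the function $\widetilde\Pi=\min\{1,\gamma/\gamma_0\}\Pi$ is therefore Lipschitz, and its squared gradient is at most $C\gamma_0^{-2}$. Let the subscript $>M$ denote the Hermite components of degree greater than $M$. Then
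\[
\|\Pi_{>M}\|_2^2\le2\|\Pi-\widetilde\Pi\|_2^2+2\|\widetilde\Pi_{>M}\|_2^2\le2\Prob(\gamma<\gamma_0)+\frac{C}{M\gamma_0^2}.
\]
Choose $M=KN^{1/3}$ and $\gamma_0^{-2}=\sqrt K\,N^{1/3}$. Step 1 gives
\begin{equation}\tag{E.1}\label{E1}
\lim_{K\to\infty}\limsup_{N\to\infty}\|\Pi_{>KN^{1/3}}\|_2=0 .
\end{equation}
The same holds for $V$ and $\hat uy^\T$, which are blocks of $2\Pi$.

\medskip\noindent\emph{Step 3. Conclusion.}
Let $p_\kappa$ be the weights of $Z$. Since $\nabla Z=2S\hat uy^\T$,
\begin{equation}\tag{E.2}\label{E2}
\sum_\kappa|\kappa|\,p_\kappa=\tfrac12\|\nabla Z\|_2^2=2\,\E Z,
\end{equation}
and
\[
\sum_{|\kappa|>M}|\kappa|\,p_\kappa\le\tfrac12\|(\nabla Z)_{>M}\|_2^2\le4\mu\|(\hat uy^\T)_{>M}\|_2^2+4\|S-\sqrt\mu\|_2^2 .
\]
For $M=KN^{1/3}$, the right side divided by $\mu$ tends to zero as $N\to\infty$ and then $K\to\infty$, by \eqref{E1} and \eqref{eq:mom}.

Now $\Var Z-\Gamma_Z(\delta)=\sum_\kappa p_\kappa(1-\theta_\kappa)$. For fixed $K$ and $|\kappa|\le KN^{1/3}$, we have $|\kappa|/w\to0$ and $\vartheta|\kappa|\le KL\to0$. The product formula then gives $1-\theta_\kappa=\vartheta|\kappa|(1+o(1))$ uniformly in this range. For the other partitions, $1-\theta_\kappa\le2\vartheta|\kappa|$ by \eqref{eq:theta}. Letting $K\to\infty$ last, we obtain $\Var Z-\Gamma_Z(\delta)\sim2\vartheta\mu$. The first assertion follows from \eqref{eq:var}.

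For the eigenvector, the same splitting gives
\[
1-\E(\hat u_t^\T\hat u_{t+\delta})^2=\Gamma_V(0)-\Gamma_V(\delta)\le2KL+\|V_{>KN^{1/3}}\|_2^2 ,
\]
and the second assertion follows from \eqref{E1}. \qed

\section*{Appendix F: Proof of Theorem \ref{thm:all}}

Write $\varrho(\delta)=\corr(Z_t,Z_{t+\delta})$. Integration by parts and homogeneity give $\Cov(Z,\|X\|_F^2)=\E\langle X,\nabla Z\rangle=2\E Z$. The variable $\|X\|_F^2-kw$ has Hermite degree two and variance $2kw$. Also $\E Z\ge\max\{k,w\}\ge\mu/4$. Hence the weight of the one-box partition satisfies
\begin{equation}\tag{F.1}\label{F1}
\Var Z\ge p_{(1)}\ge\frac{2(\E Z)^2}{kw}\ge\frac{\mu}{8N}.
\end{equation}
We use \eqref{F1} for bounded $N$, \eqref{eq:var} for large $N$, and the upper bound in \eqref{eq:mom}. Together they show that $\Var Z\asymp\mu N^{-1/3}$ for all $k,w$.

By \eqref{eq:theta} and \eqref{E2}, $0\le\varrho(\delta)\le r$ and $1-\varrho(\delta)\le4\vartheta\,\E Z/\Var Z$. The last quantity is at most $CL$, and by \eqref{F1} it is also at most $2\vartheta\min\{k,w\}$.

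Choose $L_0$ so large that, whenever $L\ge L_0$, \eqref{eq:corr} holds within a factor of two and $\varrho(\delta)\le1/2$. This settles the case $L\ge L_0$. For $L<L_0$, it remains to show that $\varrho(\delta)\ge cr$ and $1-\varrho(\delta)\ge cL$.

Suppose first that $N^{1/3}\le2(L_0+1)$. Then $\varrho(\delta)\ge rp_{(1)}/\Var Z\ge cr$ by \eqref{F1}, and $1-\varrho(\delta)\ge\vartheta\ge cL$.

Otherwise, since $N^{1/3}/w\le1$, some lag $\delta_0\le w/2$ has its value of $L$ in $[L_0,L_0+1]$. At this lag $c\le\varrho(\delta_0)\le1/2$. Each $\theta_\kappa$ is a product of nonnegative, nonincreasing, convex functions of $\delta$, so $\varrho$ is nonincreasing and convex, with $\varrho(0)=1$. For $\delta<\delta_0$ it follows that $\varrho(\delta)\ge c$ and $1-\varrho(\delta)\ge\delta/(2\delta_0)\ge cL$. \qed

\end{document}
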